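\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BUC}{\operatorname{BUC}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\phi}{\varphi}

\title{A short proof of the Hamilton-Jacobi characterization\\
for a relaxed optimal visiting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal visiting problem, as relaxed by Bagagiolo, Festa and Marzufero, is a finite family of coupled optimal stopping problems. We give a short, self-contained proof that its value functions are the unique viscosity solution of the associated Hamilton-Jacobi system. The hypotheses are theirs: bounded Lipschitz dynamics and nonnegative continuous costs, uniformly continuous in space, with the running cost bounded. The proof tests the value function on a compact forward cone, where uniqueness follows from one maximization with one parameter and no localizing term. Uniqueness holds among all continuous functions. The solution is bounded and uniformly continuous if the switching costs are also bounded.
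\end{abstract}

\section{Introduction}

An optimal visiting problem asks for a trajectory that comes near each of $N$ targets within a given time. \citet{BFM} record the targets already dealt with in a label $p$ and attach a stopping problem to each label. Their main result (Theorems 2.4 and 2.5 there, restated in \citealp{BFMcrowd}) identifies the value functions $V_p$ as the only bounded, uniformly continuous viscosity solution of a system of obstacle problems.

Their proof uses a three-part dynamic programming principle and treats the stopping and continuation regions separately. Uniqueness rests on optimality principles along trajectories, for whose proofs the reader is sent to \citet{BCD}. The other standard route is a comparison theorem between arbitrary sub- and supersolutions. For the viscosity theory of switching and stopping see \citet{CDE} and \citet{BP}, and for evolutive obstacle problems \citet{FCTS} and \citet{SY}. On $\R^d\times[0,T]$, the usual comparison proofs supplement the doubling of variables with a cutoff or a penalization at infinity, whose contribution must then be estimated.

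The proof below needs neither the optimality principles nor these extra terms. Trajectories never leave the forward cone of their starting point. Hence the value function satisfies both viscosity inequalities \emph{relative to such a cone}, boundary and vertex included, at all times before $T$. The two inequalities come from a single identity, with no distinction between stopping and continuation. Since the cone is compact, we can then compare the value function $W$ with any solution $u$ by maximizing just
\[
|W(z)-u(w)|-k|z-w|^2 .
\]
Apart from elementary calculus and ordinary differential equations, no outside result is used.

Under the hypotheses of \citet{BFM}, listed as (H1)--(H3) below, this gives existence and uniqueness in the larger class of continuous functions. Two statements of that paper need a proviso, and we give the exact one in each case. The $V_p$ are bounded only if their terminal values are (Theorem \ref{main}). If simultaneous switches are forbidden, the switching and stopping models agree at $t=T$ only under a triangle inequality (Proposition \ref{equiv}).

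The ingredients are classical, and the simplification lies in how they are combined. Doubling of variables and cones of dependence go back to \citet{CL}, and uniqueness of unbounded solutions is studied by \citet{Ishii}. The computation we are left with is the familiar one on a torus, recalled in \citet[\S1.1]{BCS}. Testing relative to a closed set appears in \citet{Soner} for state constraints, in \citet{KS} for invariant sets, and in \citet{Gom} for compact sets of paths. Dynamic programming with an obstacle is written as a single identity in \citet{FCTS}, among others. We pass from it to the equation by monotonicity and consistency, as in \citet{BS}.

\section{The optimal visiting problem}

Let $\cT_1,\dots,\cT_N\subset\R^d$ be the compact targets, let $T>0$, and put $Q=\R^d\times[0,T]$. Points of $Q$ are written $z=(x,t)$, and $\BUC(Q)$ is the space of bounded, uniformly continuous functions on $Q$. A label $p\in\cI=\{0,1\}^N$ has $p^i=1$ when $\cT_i$ has been visited or discarded. The final label is $\bar p=(1,\dots,1)$, and the labels accessible from $p$ form the set
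\[
\cI_p=\{p'\in\cI:\ p'\ne p,\ p'\ge p\text{ componentwise}\}.
\]
Let $A\subset\R^m$ be nonempty and compact, and let $\cA$ be the set of measurable maps $[0,T]\to A$. A control $\alpha\in\cA$ and a piecewise constant label $q(\cdot)$ determine a trajectory by
\begin{equation}\label{ode}
y'(s)=f(y(s),\alpha(s),q(s))\quad\text{for a.e. }s\in[t,T],\qquad y(t)=x .
\end{equation}
The data also include a discount rate $\lambda\ge0$, a running cost $\ell$ and a switching cost $C$. Throughout we assume:
\begin{itemize}
\item[(H1)] $f:\R^d\times A\times\cI\to\R^d$ is continuous, $|f|\le M$, and $f$ is $L$-Lipschitz in $x$;
\item[(H2)] $\ell:\R^d\times A\times\cI\times[0,T]\to[0,\infty)$ is bounded and continuous, with a modulus of continuity $\omega_\ell$ in $x$ independent of the other variables;
\item[(H3)] $C(\cdot,p,p'):\R^d\to[0,\infty)$ is uniformly continuous whenever $p'\in\cI_p$.
\end{itemize}
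The targets enter only through the costs, the model case being
\begin{equation}\label{model}
C(x,p,p')=\sum_{i=1}^N(p'^{\,i}-p^i)\dist(x,\cT_i).
\end{equation}

\subsection{The switching formulation}

From $(x,t)$ with label $p\ne\bar p$, a strategy consists of a control $\alpha\in\cA$, a chain $p=p_0,\dots,p_n=\bar p$ with $p_j\in\cI_{p_{j-1}}$, and times $t=t_0\le t_1<\dots<t_n\le T$. Let $y$ solve \eqref{ode} with $q=p_{j-1}$ on $[t_{j-1},t_j)$ and $q=\bar p$ from $t_n$ on. The value $V(x,t,p)$ is the infimum over all strategies of
\begin{equation}\label{cost}
\sum_{j=1}^n\Big(\int_{t_{j-1}}^{t_j}e^{-\lambda(s-t)}\ell(y(s),\alpha(s),p_{j-1},s)\,ds
+e^{-\lambda(t_j-t)}C(y(t_j),p_{j-1},p_j)\Big).
\end{equation}
We set $V(x,t,\bar p)=0$.

\subsection{The stopping formulation}

For $g:Q\to\R$ and $\tau\in[t,T]$, with $y$ the solution of \eqref{ode} for $q\equiv p$, put
\[
J_p(z,\alpha,\tau;g)=\int_t^\tau e^{-\lambda(s-t)}\ell(y(s),\alpha(s),p,s)\,ds+e^{-\lambda(\tau-t)}g(y(\tau),\tau).
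\]
Starting from $V_{\bar p}=0$, define by induction on the number of zeros of $p$
\begin{equation}\label{rec}
\psi_p(z)=\min_{p'\in\cI_p}\{C(x,p,p')+V_{p'}(z)\},\qquad
V_p(z)=\inf_{\alpha\in\cA,\ \tau\in[t,T]}J_p(z,\alpha,\tau;\psi_p).
\end{equation}
The Hamiltonian of the label $p$ is
\[
H^p(x,t,\eta)=\max_{a\in A}\{-f(x,a,p)\cdot\eta-\ell(x,a,p,t)\}.
\]

\subsection{A single stopping problem: regularity, existence and uniqueness}

In this subsection the label is fixed and omitted. Given a continuous $\psi:Q\to[0,\infty)$, let
\[
W(z)=\inf_{\alpha\in\cA,\ \tau\in[t,T]}J(z,\alpha,\tau;\psi).
\]
Then $0\le W\le\psi$, and $W=\psi$ at $t=T$.

\begin{proposition}\label{reg}
$W$ is continuous. If $\psi\in\BUC(Q)$, then $W\in\BUC(Q)$.
\end{proposition}

\begin{proof}
$W$ is the infimum of the functions $z\mapsto J(z,\alpha,\max\{\tau,t\};\psi)$ over the fixed set of pairs $(\alpha,\tau)\in\cA\times[0,T]$. It suffices to find a common modulus for them. Fix $(\alpha,\tau)$, take two initial points at distance $r$, and extend each trajectory as a constant before its initial time. By Gronwall's lemma the two trajectories, and also the two stopping points $(y(\tau),\max\{\tau,t\})$, are within $cr$ of each other, where $c=1+(1+M)e^{LT}$. The intervals of integration differ by a set of measure at most $r$, and the discount factors by at most $\lambda r$. If $\psi\in\BUC(Q)$ has modulus $\omega_\psi$, the two costs therefore differ by at most
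\[
(1+\lambda T)\|\ell\|_\infty r+T\omega_\ell(cr)+\lambda\|\psi\|_\infty r+\omega_\psi(cr).
\]
If $\psi$ is only continuous, the same estimate applies to initial points in a bounded set, since these involve $\psi$ only on a compact set.
\end{proof}

Consider the obstacle problem
\begin{equation}\label{vi}
\begin{cases}
\max\{u-\psi,\ -u_t+\lambda u+H(x,t,D_xu)\}=0,& t<T,\\
u(\cdot,T)=\psi(\cdot,T).
\end{cases}
\end{equation}
A continuous $u:Q\to\R$ is a \emph{viscosity solution} if it takes the terminal values and, whenever $\phi\in C^1(\R^{d+1})$ and $u-\phi$ has a local maximum (minimum) at a point with $0<t<T$, the quantity $\max\{u-\psi,-\phi_t+\lambda u+H(x,t,D_x\phi)\}$ is $\le0$ ($\ge0$) at that point. One may always take $\phi=u$ there. \citet{BFM} also test at $t=0$. Our results hold for both conventions, since we prove the inequalities for $W$ at $t=0$ and never use them for $u$.

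Multiplying $\ell$, $\psi$, $W$, $u$ and the test functions by $e^{(1-\lambda)t}$ preserves the hypotheses and turns both the stopping problem and \eqref{vi} into those with discount rate $1$. So \emph{we take $\lambda=1$ for the rest of this subsection}. With $D=(D_x,\partial_t)$, the left side of the equation in \eqref{vi} is then $u-F(z,Du)$, where
\[
F(z,\xi)=\min\{\psi(z),G(z,\xi)\},\qquad
G(z,\xi)=\min_{a\in A}\{\xi\cdot(f(x,a),1)+\ell(x,a,t)\}.
\]
By (H1) and the continuity of $\psi$ and $\ell$, each compact $B\subset Q$ admits a modulus $\omega_B$ such that
\begin{equation}\label{F}
|F(z,\xi)-F(w,\xi)|\le L|\xi|\,|z-w|+\omega_B(|z-w|),\qquad z,w\in B,\ \xi\in\R^{d+1}.
\end{equation}
The \emph{forward cone} of $z=(x,t)$ is the compact set
\[
K(z)=\{(x',t')\in Q:\ t'\ge t,\ |x'-x|\le M(t'-t)\}.
\]
It contains the graph of every trajectory starting at $z$, and $K(z')\subset K(z)$ for all $z'\in K(z)$.

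\begin{lemma}\label{cone}
Let $z=(x,t)$ with $0\le t<T$, and let $\phi\in C^1(\R^{d+1})$. If the restriction of $W-\phi$ to $K(z)$ has a local maximum at $z$, then $W(z)\le F(z,D\phi(z))$. If it has a local minimum at $z$, then $W(z)\ge F(z,D\phi(z))$.
\end{lemma}

\begin{proof}
Assume $\phi(z)=W(z)$. For $0<h\le T-t$ put
\[
P_h=\inf_{\alpha\in\cA,\ \tau\in[t,t+h]}J(z,\alpha,\tau;\psi),\qquad
S_hg=\inf_{\alpha\in\cA}J(z,\alpha,t+h;g).
\]
The infimum of $J(z,\alpha,\tau;\psi)$ over $\alpha$ and $\tau\ge t+h$ is $S_hW$. Indeed, the parts of $\alpha$ before and after $t+h$ can be chosen independently, and minimizing first over the later part and over $\tau$ turns the cost after $t+h$ into $e^{-h}W(y(t+h),t+h)$. Thus $W(z)=\min\{P_h,S_hW\}$, or equivalently
\begin{equation}\label{dpp}
\min\Big\{P_h-W(z),\ \frac{S_hW-W(z)}h\Big\}=0 .
\end{equation}
As $h\to0$ we have $P_h\to\psi(z)$, because $f$ and $\ell$ are bounded and $\psi$ is continuous. By the chain rule,
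\[
J(z,\alpha,t+h;\phi)-\phi(z)=\int_t^{t+h}e^{t-s}\big[D\phi\cdot(f,1)+\ell-\phi\big]\,ds,
\]
with the bracket evaluated along the trajectory. Replacing $(y(s),s)$ by $z$ and $e^{t-s}$ by $1$, while keeping $\alpha(s)$, changes the integral by $o(h)$ uniformly in $\alpha$. The resulting integral is minimized by a constant control, so
\[
\frac{S_h\phi-W(z)}h\longrightarrow G(z,D\phi(z))-W(z).
\]
Now $S_hg$ is monotone in $g$ and involves only the values of $g$ on $K(z)$ at time $t+h$. At a local maximum we thus have $S_hW\le S_h\phi$ for small $h$, and \eqref{dpp} gives $F(z,D\phi(z))-W(z)\ge0$ in the limit. At a local minimum both inequalities are reversed.
\end{proof}

\begin{theorem}\label{stop}
Under (H1) and (H2), for every continuous $\psi\ge0$, the function $W$ is the unique continuous viscosity solution of \eqref{vi}.
\end{theorem}

\begin{proof}
$W$ is a solution by Proposition \ref{reg} and Lemma \ref{cone}. Let $u$ be any solution. By continuity it suffices to prove $u(z_0)=W(z_0)$ when $z_0$ has positive time coordinate. Put $K=K(z_0)$ and $B=\{w\in Q:\dist(w,K)\le1\}$. For $k=1,2,\dots$ let $(z_k,w_k)$ maximize
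\[
|W(z)-u(w)|-k|z-w|^2\qquad\text{over }(z,w)\in K\times B,
\]
and set $\delta_k=|W(z_k)-u(w_k)|$. Comparing with the pairs $(z_0,z_0)$ and $(z_k,z_k)$ gives
\[
|W(z_0)-u(z_0)|\le\delta_k,\qquad k|z_k-w_k|^2\le|u(z_k)-u(w_k)|.
\]
Since $u$ is bounded on $B$, we get $|z_k-w_k|\to0$. Since it is uniformly continuous on $B$, we then get $k|z_k-w_k|^2\to0$. Pass to a subsequence along which $z_k,w_k\to\bar z=(\bar x,\bar t\,)\in K$. It remains to show that $\delta_k\to0$.

If $\bar t=T$, this holds because $W(\bar z)=\psi(\bar z)=u(\bar z)$. Otherwise $0<\bar t<T$, so $z_k$ and $w_k$ are interior points of $B$ for large $k$. Choose $\sigma=\sigma_k\in\{-1,1\}$ with $\delta_k=\sigma(W(z_k)-u(w_k))$. Then $(z_k,w_k)$ also maximizes $\sigma(W(z)-u(w))-k|z-w|^2$ over $K\times B$. As $K(z_k)\subset K$, Lemma \ref{cone} applies to $W$ at $z_k$ with test function $\sigma k|\cdot-w_k|^2$, even if $z_k$ lies on the boundary of $K$. The definition of solution applies to $u$ at $w_k$ with test function $-\sigma k|z_k-\cdot|^2$. Both gradients equal $\xi_k=2\sigma k(z_k-w_k)$, so
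\[
\sigma\big(W(z_k)-F(z_k,\xi_k)\big)\le0\le\sigma\big(u(w_k)-F(w_k,\xi_k)\big).
\]
By \eqref{F},
\[
\delta_k\le|F(z_k,\xi_k)-F(w_k,\xi_k)|\le2Lk|z_k-w_k|^2+\omega_B(|z_k-w_k|)\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Equivalence of the two formulations}

We return to an arbitrary $\lambda\ge0$.

\begin{proposition}\label{equiv}
Under (H1)--(H3), $V(x,t,p)=V_p(x,t)$ for all $x$, all $p$ and all $t<T$. If switching times may coincide, this also holds at $t=T$. If they may not, it holds at $(x,T)$ for every $p$ if and only if
\begin{equation}\label{tri}
C(x,p,\bar p)\le C(x,p,p')+C(x,p',\bar p)\qquad\text{for all }p\text{ and all }p'\in\cI_p\setminus\{\bar p\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\widehat V$ be the infimum of \eqref{cost} when the times need only satisfy $t\le t_1\le\dots\le t_n\le T$. Such a strategy consists of $t_1$, $p_1$, the control on $[t,t_1]$, and an arbitrary strategy of the same kind from $(y(t_1),t_1,p_1)$, which is empty if $p_1=\bar p$. Minimizing first over the last item shows that $\widehat V$ satisfies the recursion \eqref{rec}. Hence $\widehat V(\cdot,\cdot,p)=V_p$.

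Clearly $\widehat V\le V$. If $t<T$, replace each $t_j$, $j\ge1$, by $(1-\varepsilon)t_j+\varepsilon(t+j(T-t)/n)$, with $0<\varepsilon<1$. The new times are strictly increasing, and $q$ changes on a set of measure at most $NT\varepsilon$. By Gronwall's lemma the trajectory moves by at most $2MNTe^{LT}\varepsilon$. The cost therefore tends to the original one as $\varepsilon\to0$, and $V\le\widehat V$.

At $t=T$, distinct times allow only one switch, so $V(x,T,p)=C(x,p,\bar p)$ for $p\ne\bar p$. These numbers satisfy the recursion $V_p(x,T)=\min_{p'\in\cI_p}\{C(x,p,p')+V_{p'}(x,T)\}$ exactly when \eqref{tri} holds.
\end{proof}

The cost \eqref{model} satisfies \eqref{tri} with equality.

\subsection{The Hamilton-Jacobi system for $V_p$}

\begin{theorem}\label{main}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] For each $p\ne\bar p$, $V_p$ is the unique continuous viscosity solution of \eqref{vi} with $H=H^p$ and $\psi=\psi_p$.
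\item[(ii)] $\{V_p\}_{p\in\cI}$ is the unique family $U=\{u_p\}_{p\in\cI}$ of continuous functions on $Q$ such that $u_{\bar p}=0$ and, for each $p\ne\bar p$, $u_p$ is a viscosity solution of \eqref{vi} with $H=H^p$ and obstacle
\[
\psi^U_p(x,t)=\min_{p'\in\cI_p}\{C(x,p,p')+u_{p'}(x,t)\}.
\]
\item[(iii)] All the $V_p$ belong to $\BUC(Q)$ if and only if all the terminal values $V_p(\cdot,T)$ are bounded. This is so, in particular, if $C$ is bounded. In that case (i) and (ii) also hold in the class $\BUC(Q)$.
\end{itemize}
\end{theorem}

\begin{proof}
We use induction on the number of zeros of $p$. If $V_{p'}$ is continuous and nonnegative for all $p'\in\cI_p$, then so is $\psi_p$, and Theorem \ref{stop} gives (i) for $p$. Thus $\{V_p\}$ solves the system in (ii). If $U$ also solves it and $u_{p'}=V_{p'}$ for all $p'\in\cI_p$, then $\psi_p^U=\psi_p$, and $u_p=V_p$ by (i).

For (iii), the same induction in \eqref{rec} gives
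\[
0\le V_p(x,t)\le\psi_p(x,t)\le\psi_p(x,T)=V_p(x,T)\le C(x,p,\bar p),\qquad p\ne\bar p.
\]
So bounded terminal values make every $\psi_p$ bounded. If $V_{p'}\in\BUC(Q)$ for all $p'\in\cI_p$, then $\psi_p\in\BUC(Q)$ by (H3), and $V_p\in\BUC(Q)$ by Proposition \ref{reg}. The converse is immediate.
\end{proof}

The condition in (iii) is implicit in \citet{BFM}, where the $\psi_p$ are treated as bounded. It fails for the cost \eqref{model}: when $N=1$, the terminal value is $\dist(x,\cT_1)$. Whenever it fails, (ii) shows that the system has no solution in $\BUC(Q)$. Theorem \ref{main} thus gives their characterization of the family $\{V_p\}$ in every case in which it can hold, and covers \eqref{model} as well.

\section{Conclusion}

The characterization of the value functions reduces to the identity \eqref{dpp} and one maximization on a compact set. Lemma \ref{cone} serves twice: it gives existence, and it makes localization unnecessary in the uniqueness proof. The doubling of variables remains, but only in the form it takes on a compact space without boundary.

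\end{document}
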